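# Predictor-corrector interior-point algorithm solving feasible $P_*(\kappa)$ linear complementarity problems exactly in $O\big(\sqrt{1+\kappa}\,n^{3/2}\log(n+\chi^*)\big)$ iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a restarted predictor-corrector (PC) interior-point algorithm (IPA) that finds an exact solution of every feasible linear complementarity problem (LCP) with a real $n\times n$ $P_*(\kappa)$-matrix, where $\kappa$ is known. It uses the search directions of Darvay, Illés and Rigó. In exact real arithmetic it needs $O\big(\sqrt{1+\kappa}\,n^{3/2}\log(n+\chi^*)\big)$ iterations, where $\chi^*$ is the circuit imbalance of the matrix under the best row and column scaling. The bound involves neither the right-hand side, nor a starting point, nor an accuracy parameter. The proof compresses the orders of magnitude in the right-hand side, so that $O(n)$ runs of low accuracy suffice. Each run is analysed in a norm adapted to the current iterate.

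*Keywords:* Predictor-corrector interior-point algorithm, sufficient matrix, handicap, circuit imbalance, finite termination
*MSC:* 90C51, 90C33

## 1. Introduction

Linear and convex quadratic programs, as well as several models of games and equilibria, can be written as linear complementarity problems [2]. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the task is to solve

$$-Mx+s=q,\qquad xs=0,\qquad x,s\ge0. \tag{LCP}$$

Operations on vectors are componentwise, and $e$ is the all-one vector. The problem is *feasible* if $-Mx+s=q$ has a nonnegative solution. A positive solution of this system is called *strictly feasible*.

Kojima et al. [13] introduced the $P_*(\kappa)$-matrices and developed IPAs for them. Miao [15] gave a PC IPA for this class. Darvay, Illés and Rigó [6] built a PC IPA on the algebraic equivalent transformation of Darvay and Takács [7]. From a well-centered, strictly feasible point with average gap $\mu^0$, their method reaches $x^Ts\le\epsilon$ in

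$$O\Big((1+4\kappa)\sqrt n\,\log\frac{3n\mu^0}{4\epsilon}\Big) \tag{1}$$

iterations [6, Theorem 4.12].

The linear dependence on $\kappa$ was improved by Ma, Végh and Vladu [14]. They reduce the gap by a constant factor in

$$O\big(\min\{(1+\kappa)\sqrt n,\ \sqrt{1+\kappa}\,n^{9/8}\}\big) \tag{2}$$

iterations. For rational data of total encoding length $L$, their exact algorithm multiplies (2) by $L+\log(2+\kappa)$ and also solves some linear programs. E.-Nagy and Végh [9] replace $\kappa$ by its best value under row scaling, at the price of an outer ellipsoid method. All these bounds grow with the accuracy or with the encoding length of $q$.

For linear programming, bounds depending only on the matrix go back to Tardos [17]. The IPA of Vavasis and Ye [19] takes $O(n^{3.5}\log(n+\bar\chi))$ iterations, where $\bar\chi$ is the Dikin–Stewart–Todd condition number. Dadush et al. [4] obtained $O(n^{2.5}\log n\log(n+\bar\chi^*))$ for its optimally scaled version $\bar\chi^*$; see also [1]. Dadush, Natura and Végh [5] solve a program with $m$ equations by $O(mn)$ calls to an approximate solver. Strongly polynomial algorithms for linear programming have recently been announced; see [20] and its references. Tardos's method was extended to strictly convex quadratic programs in [11]. For rational data, the dependence on $q$ can also be removed by the preprocessing of Frank and Tardos [10], which relies on integrality.

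We prove that a feasible $P_*(\kappa)$-LCP with real data and known $\kappa$ can be solved exactly in

$$O\big(\sqrt{1+\kappa}\;n^{3/2}\log(n+\chi^*)\big) \tag{3}$$

iterations (Theorem 4.10). The number $\chi^*$, defined in Subsection 2.2, depends only on $M$ and need not be known. Strict feasibility is not required.

Both factors of (1) change. The cost of a constant reduction of the gap becomes $O(\sqrt{(1+\kappa)n})$, which also improves (2). The logarithm in (1) becomes $n\log(n+\chi^*)$. This can exceed $L$ for data with a short encoding, but it is the same for every real $q$. For example, if $M$ has integer entries of absolute value at most $U\ge2$, it is $O(n^2\log(nU))$. Since $\kappa$ can be exponentially large [8], (3) is not a polynomial bound for all sufficient matrices.

Several tools are borrowed. The idea of studying unchanged Newton steps in an iterate-dependent norm comes from [14], although our norm and its estimate are different. Combining approximate solves with conformal decompositions follows [5], and our compression is an adaptive relative of [10]. The auxiliary problem combines the embeddings of [13] and [19]. Lexicographic perturbation is classical [2], and guessing a condition number by repeated squaring appears in [19].

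Section 2 collects the facts on matrices and scaling. Section 3 states the algorithm, Section 4 analyses it, and Section 5 lists some open questions.

## 2. $P_*(\kappa)$-matrices, circuits and search directions

### 2.1. Sufficient matrices

A matrix $M$ belongs to $P_*(\kappa)$, $\kappa\ge0$, if

$$\sum_{i=1}^n\varrho\big(\xi_i(M\xi)_i\big)\ge0\quad\text{for all }\xi\in\mathbb R^n,\qquad\text{where }\varrho(t)=t+4\kappa\max\{t,0\}. \tag{4}$$

The least such $\kappa$ is the *handicap* $\hat\kappa(M)$. The matrices of finite handicap are exactly the sufficient ones [18], and a feasible LCP with a sufficient matrix is solvable [3].

**Lemma 2.1.** *Let $M\in P_*(\kappa)$ and $\xi(M\xi)\le\delta e-r$, where $\delta\ge0$ and $r\ge0$. Then $e^Tr\le(1+4\kappa)n\delta$.*

*Proof.* The $i$-th term of (4) is at most $\delta-r_i+4\kappa\delta$. ∎

Let $\ell(M)=\sup_D\|(I+DMD)^{-1}\|_2$, where $D$ ranges over the positive diagonal matrices. For sufficient $M$, Theorem 1.1 of [14] states that $\ell(M)^2=1+\hat\kappa(M)^2/(\tfrac14+\hat\kappa(M))$. Hence

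$$\hat\kappa(M)\le\ell(M)^2\le1+\hat\kappa(M). \tag{5}$$

### 2.2. Circuit imbalance

Put $A=(-M\ \ I)$. We write vectors of $\mathbb R^{2n}$ as $z=(z^x,z^s)$, and $\bar j=j\pm n$ denotes the index complementary to $j$.

A nonzero $g\in\ker A$ with inclusion-minimal support is *elementary*. The *circuit imbalance* $\chi(M)$ is the largest ratio $|g_i/g_j|$ of two nonzero entries of an elementary vector. We set

$$\chi^*=\inf\{\chi(D_1MD_2):\ D_1,D_2\text{ positive diagonal}\}.$$

For integer $M$, Cramer's rule bounds $\chi(M)$ by the largest absolute subdeterminant of $A$.

A *basis* is a set $B$ of $n$ indices with $A_B$ nonsingular. Its fundamental circuits show that all entries of $A_B^{-1}A$, and so of $A_B^{-1}$, are at most $\chi(M)$ in absolute value. Every $z\in\ker A$ has a *conformal decomposition*: it is a sum of at most $n=\dim\ker A$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $z$ [16].

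The next proof adapts the two-vector argument of [9].

**Lemma 2.2.** *If $M$ is sufficient, then $1+4\hat\kappa(M)\le n^3\chi(M)^2$.*

*Proof.* Let $z\in\ker A$ and $z_iz_{\bar i}<0$. A conformal decomposition of $z$ contains vectors $g,h$ with $|g_i|\ge|z_i|/n$ and $|h_{\bar i}|\ge|z_{\bar i}|/n$. By symmetry, assume $\|g\|_\infty\ge\|h\|_\infty$.

Some index $j$ satisfies $g_jg_{\bar j}>0$ or $g_jh_{\bar j}>0$. Otherwise the positive complementary products of $g+th$ would be $O(t^2)$, while the product at $i$ is at most $tg_ih_{\bar i}<0$. This would contradict (4) for small $t>0$. For this $j$,

$$z_jz_{\bar j}\ge\frac{\|g\|_\infty\|h\|_\infty}{\chi(M)^2}\ge\frac{|z_iz_{\bar i}|}{n^2\chi(M)^2}.$$

There are at most $n$ negative products, so the claim follows. ∎

### 2.3. Scaling

Positive row and column scalings preserve sufficiency and give an equivalent LCP. For an $m\times N$ matrix, Dadush et al. [4] compute in $O(m^2N^2+N^3)$ operations a column scaling with $\bar\chi\le N(\bar\chi^*)^3$. They also show that $\bar\chi$ and the circuit imbalance differ by a factor of at most $N$.

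We apply this to $A$. It replaces the input matrix $M_0\in P_*(\kappa)$ by some $M=D_1M_0D_2$. Writing $\chi=\chi(M)$ and $\operatorname{diag}(a)^2=D_2D_1^{-1}$ with $a>0$, we have

$$\log\chi=O(\log(n+\chi^*)),\qquad \operatorname{diag}(a)^2M=D_2M_0D_2\in P_*(\kappa). \tag{6}$$

The algorithm uses a guess $\Gamma\ge60n^4$, which we call *valid* if $\Gamma\ge60n^4\chi^2$. Let

$$\kappa'=\min\{4+4\kappa,\ \Gamma/(15n)\}.$$

We define row weights $\omega$ as follows. If $\kappa'<4+4\kappa$, put $\omega=e$. Otherwise sort the entries of $a$ increasingly and reduce to $\Gamma$ every ratio of consecutive entries that exceeds $\Gamma$. Normalize the resulting vector $c$ so that $\max_ic_i=1$, and put $\omega=c^2$. In both cases $\Gamma^{-2n}e\le\omega\le e$.

**Lemma 2.3.** *If $\Gamma$ is valid, then $\operatorname{diag}(\omega)M\in P_*(\kappa')$.*

*Proof.* In the first case this follows from Lemma 2.2, so consider the second. For a positive diagonal $C$,

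$$I+DC^2MD=C\big(I+(DC)M(DC)\big)C^{-1}.$$

Thus $\ell(C^2M)$ is the supremum of $\|CKC^{-1}\|_2$ over the matrices $K=(I+DMD)^{-1}$.

Fix such a $K$, and let $K^a=(K_{ij}a_i/a_j)$ and $K^c=(K_{ij}c_i/c_j)$. By (5), (6) and Lemma 2.2,

$$\|K^a\|_2\le\sqrt{1+\kappa},\qquad |K_{ij}|\le n^{3/2}\chi\le\Gamma/n.$$

Put $t=a/c$ and $G_{ij}=\exp(-|\log t_i-\log t_j|)$. The matrix $G$ is positive semidefinite with unit diagonal. Schur's inequality for the entrywise product [12, Section 5.5] therefore gives $\|G\circ K^a\|_2\le\|K^a\|_2$.

If $t_i\ge t_j$, then $(G\circ K^a)_{ij}=K^c_{ij}$. If $t_i<t_j$, then $a_i<a_j$ and a reduced ratio lies between them, so $|K^c_{ij}|\le|K_{ij}|/\Gamma\le1/n$. In this case $(G\circ K^a)_{ij}=(t_i/t_j)^2K^c_{ij}$.

So all entries of $K^c-G\circ K^a$ are at most $1/n$ in absolute value, and $\|K^c\|_2\le\sqrt{1+\kappa}+1\le2\sqrt{1+\kappa}$. Now apply (5). ∎

### 2.4. Search directions

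For a strictly feasible pair $(x,s)$ and $y\in\mathbb R^n$, the *step with right-hand side $y$* adds to $(x,s)$ the solution of

$$\Delta s=M\Delta x,\qquad\frac{\Delta x}{x}+\frac{\Delta s}{s}=y. \tag{7}$$

Let $J=I+\operatorname{diag}(s)^{-1}M\operatorname{diag}(x)$. If $Jd=0$, then $\xi=xd$ satisfies $\xi(M\xi)=-xsd^2$, so $d=0$ by Lemma 2.1. Thus $H=J^{-1}$ exists, and $\Delta x/x=Hy$.

With $w=xs/\mu$, the corrector of [6] is the step with $y=(e-w)/(2w-e)$. The predictor of [6] with update parameter $\theta$ is the step with $y=-\theta e/2$.

## 3. A restarted PC IPA for $P_*(\kappa)$-LCPs

### 3.1. One run

A run is the iteration of [6] with an update parameter of order $((1+\kappa)n)^{-1/2}$. We state it for an arbitrary $P_*(\kappa)$-LCP of order $n$.

> **Algorithm 3.1: One run of the PC IPA**
>
> Let $R=4\sqrt{(1+4\kappa)n}$ and $\theta=1/(2560R)$. A target $\mu_{\rm end}>0$, a number $\mu=\mu^0$ and a strictly feasible $(x,s)$ with $\|xs/\mu-e\|_\infty\le\theta$ are given.
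>
> While $\mu>\mu_{\rm end}$:
>
> 1. *(corrector)* With $w=xs/\mu$, take the step (7) with $y=(e-w)/(2w-e)$.
> 2. *(predictor)* At the new point, take the step (7) with $y=-\theta e/2$.
> 3. Set $\mu:=(1-\theta/2)\mu$.

### 3.2. The restart

A restart receives $\rho>0$ and $u,h\in\mathbb R^{2n}$ such that

$$u>0,\qquad\omega u^xu^s=\rho e,\qquad|h|\le\Gamma u. \tag{8}$$

With $M_\omega=\operatorname{diag}(\omega)M$, define

$$\hat M=\begin{pmatrix}M_\omega&-M_\omega&I\\-M_\omega&M_\omega&0\\-I&0&0\end{pmatrix},\qquad
\hat x^0=\begin{pmatrix}4\Gamma^2u^x\\4\Gamma^2u^x-h^x\\\omega(4\Gamma^2u^s-h^s)\end{pmatrix},$$

$$\mu^0=16\Gamma^4\rho,\qquad\hat s^0=\mu^0e/\hat x^0,\qquad\hat q=\hat s^0-\hat M\hat x^0.$$

The pair $(\hat x^0,\hat s^0)$ is exactly central for the LCP with data $(\hat M,\hat q)$. Apply Algorithm 3.1 to this LCP with order $3n$, parameter $\kappa'$ and $\mu_{\rm end}=4\Gamma^{-8}\rho$. If $x$ is the first block of the final $\hat x$, the restart returns

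$$u^+=\Big(\Gamma^2x,\ \frac{\Gamma^{-6}\rho\,e}{\omega x}\Big),\qquad\rho^+=\Gamma^{-4}\rho. \tag{9}$$

These values again satisfy the first two conditions of (8).

### 3.3. Compression of the right-hand side

Let $E=\Gamma^{12}$. We maintain a partition of $(0,1]$ into *cells* $(a,b]$ with $b\ge E^2a$. A cell is *short* if $b\le E^4a$, and *long* otherwise. A long cell carries a *marker* $f\in[E^2a,\,b/E^2]$, which is set to $E^2a$ when the cell is created.

Let $Z$ consist of all short cells and, for every long cell, of the intervals $(f/E^2,f]$ and $(b/E^2,b]$. Define

$$\Phi(t)=\exp\Big(-\int_{Z\cap(t,1]}\frac{dr}{r}\Big)\quad(0<t\le1),\qquad\Phi(0)=0,\qquad\Phi(-t)=-\Phi(t).$$

On $(0,1]$ the function $\Phi$ is nondecreasing and $\Lambda(t)=\Phi(t)/t$ is nonincreasing. Hence $t\le t'+t''$ implies $\Phi(t)\le\Phi(t')+\Phi(t'')$ on $[0,1]$. The function $\Lambda$ is constant on the closure of any interval contained in $Z$. If there are $m$ cells, then

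$$E^{-4m}\le\Phi(t)\le1\qquad(0<t\le1). \tag{10}$$

Call $t\in(0,1]$ *covered* if $(t/E,t]\subseteq Z$. Lemma 4.7 shows that an uncovered $t$ lies in a long cell $(a,b]$ and that one of the following *updates for $t$* applies.

- **Move.** If $t>f$, set $f:=\min\{t,\,b/E^2\}$.
- **Split.** If $t<f/E$, replace the cell by the new cells $(a,f]$ and $(f,b]$.

Multiply $q$ by a positive number so that $\|q\|_\infty\le1/\Gamma$, and let $q(\zeta)=q+(\zeta,\zeta^2,\dots,\zeta^n)^T$. For a basis $B$, let $\beta\in\mathbb R^{2n}$ be the basic solution of $Az=q(\zeta)$. For $j\in B$, the entry $\beta_j$ is a nonzero polynomial in $\zeta$. Denote its lowest-order term by $\hat\beta_j$ and put $t_j=2|\hat\beta_j|$. For $j\notin B$, put $\hat\beta_j=0$.

We regard $\zeta$ as a sufficiently small positive number. Subsection 4.5 shows that its value is never needed. An index $j\in B$ is *settled* if $t_j$ is covered or $\Phi(t_j)\le\Gamma u_j/E$.

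> **Algorithm 3.2: Restarted PC IPA with guess $\Gamma$**
>
> Start with $u=(e,\,e/\omega)$, $\rho=1$ and the single cell $(0,1]$.
>
> Perform $25n$ rounds, each consisting of the following steps:
>
> 1. Scan the columns of $A$ in nonincreasing order of $u$ and greedily select a basis $B$. Compute $\hat\beta$.
> 2. While some $j\in B$ is not settled, perform the update for $t_j$.
> 3. Put $h=\Phi(\hat\beta)$, perform a restart, and set $(u,\rho):=(u^+,\rho^+)$.
>
> Return the basic solution of $Az=q$ for the set $\{j:u_j>u_{\bar j}\}$.

## 4. Analysis of the restarted PC IPA

Subsections 4.1 and 4.2 concern Algorithm 3.1 for an arbitrary $M\in P_*(\kappa)$. The remaining subsections concern Algorithm 3.2.

### 4.1. Technical lemmas

A norm $N$ is *monotone* if $|y|\le|y'|$ implies $N(y)\le N(y')$. For such a norm put $\nu(d)=N(d^2)^{1/2}$. From $2|dd'|\le td^2+(d')^2/t$ for all $t>0$ we get

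$$N(dd')\le\nu(d)\nu(d'). \tag{11}$$

Consequently $\nu$ is also a monotone norm. We call a monotone norm $N$ *adapted* to $(x,s)$ if

$$\|y\|_\infty\le N(y)\quad\text{and}\quad N\big((Hy)^2\big)\le N(y)^2\qquad\text{for all }y. \tag{12}$$

These conditions imply $\|Hy\|_\infty\le N(y)$.

In this subsection $(x,s)$ is strictly feasible and $\frac\mu2e\le xs\le2\mu e$. Our aim is to find an adapted norm that is not too large.

**Lemma 4.1.** *If $|v|\le|d|/2$, then $\|d\|_\infty\le R\,\|Jd-v\|_\infty$.*

*Proof.* Let $b=Jd-v$ and $\xi=xd$. Then

$$\xi(M\xi)=xs\,d(b+v-d)\le xs\Big(b^2-\frac{d^2}4\Big)\le2\mu\|b\|_\infty^2e-\frac\mu8d^2.$$

Apply Lemma 2.1. ∎

Call $(d,v)$ *admissible* if $|v|\le|d|/2$ and $\|Jd-v\|_\infty\le1/R$. Then $\|d\|_\infty\le1$. The next lemma expresses any vector dominated by $d^2/16$ as an average over admissible pairs, up to an error controlled by $v$.

**Lemma 4.2.** *Let $(d,v)$ be admissible, $b=Jd-v$ and $|y|\le d^2/16$. There is a continuous family of admissible pairs $(d(\lambda),v(\lambda))$, $0\le\lambda\le1$, such that*

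$$Jd(\lambda)=\lambda b+v(\lambda),\qquad\Big|y-\int_0^1v(\lambda)\,d\lambda\Big|\le\frac54|v|,\qquad\int_0^1|v(\lambda)|\,d\lambda\le|y|+|v|.$$

*Proof.* Let $S=\{k:d_k\ne0,\ |v_k|\le|d_k|/4\}$ and $T_k(t)=\max\{0,\ |d_k|/2-|t-d_k/2|\}$. Take $\gamma\in[-1,1]^n$ with $\gamma_k=0$ outside $S$, and define

$$\psi_k(t)=v_k\min\{1,\max\{0,t/d_k\}\}+\tfrac14\gamma_kT_k(t).$$

If $d_k=0$, we put $\psi_k=0$. Each $\psi_k$ is bounded and $\frac12$-Lipschitz, with $\psi_k(0)=0$ and $\psi_k(d_k)=v_k$.

By Brouwer's theorem, the equation

$$d(\lambda)=H\big(\lambda b+\psi(d(\lambda))\big)$$

has a solution. Apply Lemma 4.1 to the difference of two solutions with parameters $(\lambda,\gamma)$ and $(\lambda',\gamma')$. Their distance in the maximum norm is at most $|\lambda-\lambda'|+R\|\gamma-\gamma'\|_\infty$. Thus the solution is unique, continuous in $\gamma$ and $1$-Lipschitz in $\lambda$.

Uniqueness gives $d(0)=0$ and $d(1)=d$. Hence $d_k(\lambda)$ travels from $0$ to $d_k$ with speed at most one, and

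$$I_k(\gamma):=\frac14\int_0^1T_k(d_k(\lambda))\,d\lambda\ \ge\ \frac14\int_{\mathbb R}T_k(t)\,dt=\frac{d_k^2}{16}.$$

Therefore $\gamma\mapsto(y_k/I_k(\gamma))_{k\in S}$ maps $[-1,1]^S$ continuously into itself. Choose $\gamma$ to be a fixed point, and put $v(\lambda)=\psi(d(\lambda))$. The resulting pairs are admissible.

The first term of $\psi_k$ is at most $|v_k|$ in absolute value. For $k\in S$, the second term has constant sign and integral $y_k$. For $k\notin S$, it vanishes and $|y_k|\le|d_k|/16\le|v_k|/4$. Both inequalities follow. ∎

**Lemma 4.3.** *There is a pointwise least norm $N$ adapted to $(x,s)$, and $N(y)\le80R\|y\|_\infty$ for all $y$.*

*Proof.* Define monotone norms by $N_0=\|\cdot\|_\infty$ and

$$N_{j+1}(y)=\max\Big\{\|y\|_\infty,\ \max_{|t|\le e}\nu_j\big(H(ty)\big)\Big\},\qquad\nu_j(d)=N_j(d^2)^{1/2}.$$

By induction, this sequence is nondecreasing and lies below every adapted norm. If it is bounded, its limit satisfies (12) and is the least adapted norm.

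Let $\mathcal C$ be the convex hull of the vectors $(d^2,|v|)$ over all admissible pairs. It is compact. We claim that

$$N_j(p)\le6400+48N_j(r)\qquad\text{for all }(p,r)\in\mathcal C. \tag{13}$$

For $j=0$ this holds because $0\le p\le e$. Assume it for $j$. If $\|b\|_\infty\le1/R$, then $(Hb,0)$ is admissible, so

$$\nu_j(Hb)\le80. \tag{14}$$

Take a convex combination $(p,r)=\sum_i\alpha_i\big((d^{(i)})^2,|v^{(i)}|\big)$ in $\mathcal C$ and a vector $t$ with $|t|\le e$. Apply Lemma 4.2 to the $i$-th pair with $y=t(d^{(i)})^2/16$. Let $\langle\cdot\rangle$ denote the average over $i$, with weights $\alpha_i$, and over $\lambda\in[0,1]$. We obtain

$$\tfrac1{16}H(tp)=\langle d(\lambda)\rangle-\tfrac12H\bar b+Hy',$$

where $\|\bar b\|_\infty\le1/R$ and $|y'|\le\frac54r$. Moreover $\langle|v(\lambda)|\rangle\le p/16+r$.

Put $X=6400+48N_{j+1}(r)$. The vector $\big(\langle d(\lambda)^2\rangle,\langle|v(\lambda)|\rangle\big)$ lies in $\mathcal C$. Jensen's inequality and two applications of (13) give

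$$\nu_j(\langle d(\lambda)\rangle)^2\le N_j(\langle d(\lambda)^2\rangle)\le6400+3N_j(p)+48N_j(r)\le4X.$$

Also $\nu_j(H\bar b)\le\sqrt X$ by (14), and $\nu_j(Hy')\le N_{j+1}(y')\le\frac54N_{j+1}(r)$. Since $\sqrt X\ge80$,

$$\nu_j(H(tp))\le40\sqrt X+20N_{j+1}(r)\le\frac X2+\frac X2.$$

Together with $\|p\|_\infty\le1$, this proves (13) for $j+1$.

Thus (14) holds for all $j$. It gives $N_{j+1}(b)\le80$ whenever $\|b\|_\infty\le1/R$, which is the required bound. ∎

### 4.2. The corrector and predictor steps

We first show that a short step has a quadratic error and changes an adapted norm by at most a factor of two.

**Lemma 4.4.** *Let $N$ be adapted to a strictly feasible $(x,s)$, and let $N(y)\le1/20$. The step (7) leads to a strictly feasible $(x^+,s^+)$ with*

$$x^+s^+=xs(e+y+\pi),\qquad N(\pi)\le2N(y)^2.$$

*Moreover, $2N$ is adapted to $(x^+,s^+)$.*

*Proof.* Let $d=Hy$. Then $x^+=x(e+d)$ and $s^+=s(e+y-d)$. These vectors are positive because $\|d\|_\infty,\|y\|_\infty\le1/20$. We have $\pi=dy-d^2$, so (12) gives $N(\pi)\le2N(y)^2$.

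Let $H^+$ be the operator at the new point, and take any $y^+$. Put $\tilde d=(e+d)H^+y^+$ and $\tilde y=J\tilde d$. System (7) at the new point reads

$$\frac{\tilde d}{e+d}+\frac{\tilde y-\tilde d}{e+y-d}=y^+,\qquad\text{that is,}\qquad\tilde y=(e+y-d)y^++\frac{\tilde d(2d-y)}{e+d}.$$

By (11) and (12), both $N(\tilde dd)$ and $N(\tilde dy)$ are at most $N(\tilde y)/20$. Hence $N(\tilde y)\le\frac{11}{10}N(y^+)+\frac3{19}N(\tilde y)$, and

$$\nu(H^+y^+)\le\tfrac{20}{19}N(\tilde y)\le\tfrac{11}8N(y^+).$$

As $(11/8)^2<2$, we get $2N((H^+y^+)^2)\le(2N(y^+))^2$. ∎

**Theorem 4.5.** *Let $M\in P_*(\kappa)$, and let the starting point satisfy the conditions of Algorithm 3.1. Then all iterates are strictly feasible, and $\|xs/\mu-e\|_\infty\le1/32$ after every iteration. For $\mu_{\rm end}<\mu^0$, the number of iterations is at most $\lceil\frac2\theta\log(\mu^0/\mu_{\rm end})\rceil$, where $1/\theta=O(\sqrt{(1+\kappa)n})$.*

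*Proof.* Let $\tau=1/32$. We show that at the start of each iteration the least adapted norm $N$ exists and $N(w-e)\le\tau$. Initially this follows from Lemma 4.3, because $80R\theta=\tau$. Whenever it holds, $\|w-e\|_\infty\le\tau$, so Lemma 4.3 gives $N(e)\le80R$.

The right-hand side of the corrector satisfies $N(y)\le\frac{16}{15}\tau<\frac1{20}$. By Lemma 4.4, the new value $w^c$ of $xs/\mu$ satisfies

$$w^c-e=\frac{(w-e)^2}{2w-e}+w\pi,\qquad N(w^c-e)\le\Big(\frac{16}{15}+2\cdot\frac{33}{32}\cdot\frac{16^2}{15^2}\Big)\tau^2\le4\tau^2.$$

The norm $N^c=2N$ is adapted to the corrected point, and $N^c(\theta e/2)\le80R\theta=\tau$. So Lemma 4.4 applies to the predictor. After the update of $\mu$,

$$w^+=w^c+\frac{w^c\pi'}{1-\theta/2},\qquad N^c(\pi')\le2\tau^2.$$

Thus $N^c(w^+-e)\le8\tau^2+3\tau^2$. The norm $2N^c$ is adapted to the new point, and $2N^c(w^+-e)\le22\tau^2\le\tau$. The least adapted norm at that point exists by Lemma 4.3 and is no larger. This completes the induction.

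The iteration count follows from $1-\theta/2\le\exp(-\theta/2)$. ∎

### 4.3. The effect of a restart

Until the proof of Theorem 4.10 we assume that $\Gamma$ is valid. Put $\eta=\Gamma^2/E=\Gamma^{-10}$. A restart yields upper bounds on every sufficiently accurate solution in the affine space $h+\ker A$.

**Lemma 4.6.** *Assume (8). The restart is well defined and takes $O(\sqrt{(1+\kappa)n}\log\Gamma)$ iterations. Suppose further that $p\ge0$, $p^xp^s=0$, and that some $\tilde z\in h+\ker A$ satisfies*

$$|\tilde z|\le\Gamma^2u,\qquad\tilde z\ge\tfrac14p-\eta u,\qquad|\tilde z_j|\le\eta u_j\ \text{ whenever }p_j=0. \tag{15}$$

*Then $p\le u^+$.*

*Proof.* Multiply the rows of $M$ and the second halves of all vectors in $\mathbb R^{2n}$ by $\omega$. By Lemma 2.3, we may then assume that $\omega=e$ and $M\in P_*(\kappa')$.

Write $\hat x=(x,y,y')$ and $\xi=x-y$. The three entries of $\hat x(\hat M\hat x)$ belonging to an index $i$ add up to $\xi_i(M\xi)_i$. The function $\varrho$ in (4) is subadditive, so $\hat M\in P_*(\kappa')$. Theorem 4.5 applies with $\mu^0/\mu_{\rm end}=4\Gamma^{12}$. With $\bar\mu=\Gamma^{-8}\rho$, it also shows that all final complementary products lie in $[\bar\mu,8\bar\mu]$.

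Write $\hat s=(s,t,t')$ and $\sigma=s-y'$. The vectors $\sigma-M\xi$, $c^x=x+t'$ and $c^s=\sigma+t$ are constant on the feasible set. Evaluating them at the starting point and using $|h|\le\Gamma u$, we find

$$(\xi,\sigma)\in h+\ker A,\qquad2\Gamma^2u\le(c^x,c^s)\le12\Gamma^2u.$$

Let $\tilde z=(\tilde x,\tilde s)$. Then $\sigma-\tilde s=M(\xi-\tilde x)$, and at the final iterate

$$(\xi-\tilde x)(\sigma-\tilde s)=xs+yt+y't'+\tilde x\tilde s-x\tilde s-s\tilde x-y(c^s-\tilde s)-y'(c^x-\tilde x).$$

We bound the terms on the right. By (15) and $p^xp^s=0$, we have $\tilde x\tilde s\le\eta\Gamma^2\rho e=\bar\mu e$. Put $r=(xp^s+sp^x)/4$. Since $x\le c^x$ and $s\le c^s+y'$,

$$-x\tilde s-s\tilde x\le-r+\eta(xu^s+su^x)\le-r+24\bar\mu e+\eta y'u^x.$$

Finally, $c^s-\tilde s\ge0$ and $c^x-\tilde x\ge\eta u^x$. Altogether,

$$(\xi-\tilde x)(\sigma-\tilde s)\le49\bar\mu e-r.$$

Lemma 2.1, $\kappa'\le\Gamma/(15n)$ and $\Gamma\ge60n$ now give

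$$xp^s+sp^x\le196(1+4\kappa')n\bar\mu e\le\Gamma^2\bar\mu e.$$

Hence $p^s\le\Gamma^2\bar\mu e/x$ and $p^x\le\Gamma^2\bar\mu e/s\le\Gamma^2x$. These are the bounds in (9). ∎

### 4.4. The effect of the compression

The first lemma holds for every $\Gamma$, valid or not.

**Lemma 4.7.** *An uncovered $t$ lies in a long cell $(a,b]$, satisfies $t<b/E$, and falls into one of two cases:*

1. *$f<\min\{t,\,b/E^2\}$, and the update is a move;*
2. *$t<f/E$ and $f>E^2a$, and the update is a split.*

*No update increases $\Phi$ at any point of $(0,1]$.*

*Proof.* The top part $(b/E^2,b]$ of every cell lies in $Z$, so $t<b/E$. If $a>0$, the top part $(a/E^2,a]$ of the preceding cell lies in $Z$ too. Hence all points of a short cell are covered. So are the points of $[f/E,f]$ in a long cell.

If $t>f$ and $f=b/E^2$, then $(b/E^4,b]\subseteq Z$ and $t$ would be covered. If $t<f/E$ and $f=E^2a$, then $a>0$ and $(a/E^2,f]\subseteq Z$, so again $t$ would be covered. This leaves the two stated cases.

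A move shifts an interval of fixed logarithmic length upwards, or creates it if $f=0$. The interval does not overlap the rest of $Z$. A split only enlarges $Z$. In both cases the integral defining $\Phi$ does not decrease. ∎

Assume that (LCP) is feasible. Take $\zeta$ so small that $\|q(\zeta)\|_\infty\le2/\Gamma$ and, for every basis $B$ and every $j\in B$,

$$|\beta_j-\hat\beta_j|\le|\hat\beta_j|/E.$$

Since $|\beta_j|\le2n\chi/\Gamma\le1/4$, this implies

$$0<|\beta_j|\le t_j\le4|\beta_j|\le1. \tag{16}$$

The LCP with right-hand side $q(\zeta)\ge q$ is feasible, so it has a solution $z^*$, which we fix. By (16), $q(\zeta)$ is not in the span of fewer than $n$ columns of $A$. Hence the support $B^*$ of $z^*$ is a basis containing one index of each complementary pair. The lowest-order terms of its basic variables are positive. So its basic solution at $\zeta=0$ is nonnegative and solves (LCP).

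The invariant of Algorithm 3.2 is

$$\Phi(z^*)\le u. \tag{17}$$

It holds initially by (10), and updates preserve it by Lemma 4.7.

**Lemma 4.8.** *Suppose that (17) has held in all rounds up to the current one. Then, during Step 2, $\Phi(t_j)\le\Gamma u_j$ for all $j\in B$, and there are at most $n$ cells.*

*Proof.* Let $T=A_B^{-1}A$. For $j\in B$ we have $\beta_j=\sum_kT_{jk}z_k^*$, with at most $n$ nonzero terms. By the greedy choice of $B$, $T_{jk}\ne0$ implies $u_k\le u_j$. By (16), there is therefore an index $k$ with

$$t_j\le4n\chi z_k^*<\Gamma z_k^*,\qquad\Phi(z_k^*)\le u_k\le u_j.$$

The monotonicity of $\Phi$ and $\Lambda$ gives $\Phi(t_j)\le\Gamma u_j$.

Call the at most $n$ positive numbers $\Gamma z_k^*$ *witnesses*. Suppose that $j$ is unsettled and $t_j\in(a,b]$. Put $c=b$ if the update is a move, and $c=f$ if it is a split. In both cases $t_j<c/E$ and $(c/E,c]\subseteq Z$. Hence

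$$\Phi(c/\Gamma)=\frac E\Gamma\,\Phi(c/E)\ge\frac E\Gamma\,\Phi(t_j)>u_j\ge\Phi(z_k^*).$$

It follows that $t_j<\Gamma z_k^*<c$.

Thus, after any move, a witness lies between the marker and the upper end of its cell. At a split, the inequality just proved places a witness in $(a,f)$. Since $f>E^2a$, the marker has been moved earlier, so another witness lies in $(f,b)$. From the first split on, every cell therefore contains a witness. The cells are disjoint, so there are at most $n$ of them. ∎

Once all indices are settled, $z^*$ can be transferred to the compressed problem.

**Lemma 4.9.** *Assume the hypothesis of Lemma 4.8, and let every $j\in B$ be settled. Then $h=\Phi(\hat\beta)$ satisfies $|h|\le\Gamma u$, and some $\tilde z\in h+\ker A$ satisfies (15) with $p=\Phi(z^*)$.*

*Proof.* The first claim follows from Lemma 4.8.

Let $d=z^*-\beta=\sum_lg^l$ be a conformal decomposition, and let $m_l$ be the least absolute value of a nonzero entry of $g^l$. Define

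$$\tilde d=\sum_l\Lambda(m_l)\,g^l\in\ker A,\qquad\tilde z=h+\tilde d.$$

If $g_j^l\ne0$, then $m_l\le|g_j^l|\le\min\{|d_j|,\chi m_l\}$. Hence $\tilde d_j$ has the sign of $d_j$, and

$$\Phi(|d_j|)\le|\tilde d_j|\le n\chi\,\Phi(|d_j|). \tag{18}$$

For $j\notin B$ we have $h_j=0$ and $d_j=z_j^*$, so (15) follows from (17) and (18).

Now let $j\in B$ and $t=t_j$. By (16), $|d_j-z_j^*|\le t$. In particular, $|d_j|\le t$ if $z_j^*=0$ or $d_j\le t$. Subadditivity gives

$$|\tilde z_j|\le\Phi(t)+n\chi\big(p_j+\Phi(t)\big)\le\Gamma^2u_j.$$

For the other two conditions of (15) we distinguish three cases, using $n\chi+2\le\Gamma$.

*Case 1: $\Phi(t)\le\Gamma u_j/E$.* If $z_j^*=0$ or $d_j\le0$, then $|\tilde z_j|\le(1+n\chi)\Phi(t)$ and $p_j\le\Phi(t)$. Otherwise $p_j>0$ and $\tilde z_j\ge\Phi(d_j)-\Phi(t)\ge p_j-2\Phi(t)$. Both conditions follow because $(n\chi+2)\Phi(t)\le\eta u_j$.

*Case 2: $t$ is covered and $d_j>t$.* Here $|h_j|=\Phi(t)/2$ and $0<z_j^*\le2d_j$. Thus

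$$\tilde z_j\ge\Phi(d_j)-\tfrac12\Phi(t)\ge\tfrac12\Phi(d_j)\ge\tfrac14p_j.$$

*Case 3: $t$ is covered and $|d_j|\le t$.* Consider the terms with $g_j^l\ne0$. If $m_l\ge t/E$, then $\Lambda(m_l)=\Lambda(t)$. Otherwise

$$0\le\big(\Lambda(m_l)-\Lambda(t)\big)|g_j^l|\le\chi\Phi(m_l)\le\chi\Phi(t)/E.$$

Also $h_j=\Lambda(t)\hat\beta_j$ differs from $\Lambda(t)\beta_j$ by at most $\Phi(t)/E$. Hence

$$|\tilde z_j-\Lambda(t)z_j^*|\le(n\chi+1)\Phi(t)/E.$$

If $z_j^*\ge t/E$, then $\Lambda(t)z_j^*\ge p_j$. If $z_j^*<t/E$, then $p_j\le\Phi(t)/E$. Both conditions follow because $(n\chi+2)\Phi(t)/E\le\eta u_j$. ∎

### 4.5. Complexity bound

We first eliminate $\zeta$. Every $\hat\beta_j$, every marker and every endpoint of a cell is zero or a monomial $c\zeta^k$. Such a number is stored as the pair $(c,k)$, and comparisons are decided as for $\zeta\to0^+$.

The set $Z$ is a union of disjoint intervals $(\alpha,\alpha']$, at most two per cell, with $\alpha'/\alpha\le E^4$. In terms of these intervals,

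$$\Phi(t)=\prod\frac{\max\{\alpha,t\}}{\max\{\alpha',t\}}.$$

For a positive monomial $t$, each factor is a quotient of monomials that stays in $[E^{-4},1]$ as $\zeta\to0^+$. It is therefore independent of $\zeta$. So $h$, $u$ and the auxiliary problems consist of ordinary real numbers. The symbolic execution makes finitely many comparisons, so it agrees with the numerical execution for all sufficiently small $\zeta$.

The *complete algorithm* performs the scaling of Subsection 2.3 and tries Algorithm 3.2 with $\Gamma=60n^4$. A trial fails if it creates more than $n$ cells, meets an undefined operation or a nonpositive iterate, or returns a vector that does not solve (LCP). After a failure, $\Gamma$ is squared. After a success, the scalings are undone.

**Theorem 4.10.** *Let the input be a feasible LCP with a real $n\times n$ $P_*(\kappa)$-matrix, together with $\kappa$. In exact real arithmetic, the complete algorithm returns an exact solution after*

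$$O\big(\sqrt{1+\kappa}\;n^{3/2}\log(n+\chi^*)\big)$$

*predictor-corrector iterations. Each iteration solves two linear systems of order $3n$. The remaining work is $O(n^4\log(n+\chi^*))$ operations.*

*Proof.* Consider any trial. It performs at most $25n$ restarts. Since $\kappa'\le4+4\kappa$, each has $O(\sqrt{(1+\kappa)n}\log\Gamma)$ iterations.

The trial makes at most $n$ splits. Within a round and between two splits, markers only increase, so by Lemma 4.7 each $j\in B$ causes at most one move. There are thus $O(n^2)$ updates in the trial, each found in $O(n^2)$ operations. Step 1 costs $O(n^3)$ operations per round. The work outside the runs is therefore $O(n^4)$ per trial.

Now let $\Gamma$ be valid. If (17) has held so far, Lemma 4.8 shows that Step 2 ends with at most $n$ cells. Lemmas 4.9 and 4.6, with $p=\Phi(z^*)$, show that the restart is well defined and preserves (17). By induction, all $25n$ rounds are completed.

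At the end $\rho=\Gamma^{-100n}$. Since $\omega\ge\Gamma^{-2n}e$, every index $j$ satisfies

$$u_ju_{\bar j}\le\Gamma^{-98n}<E^{-8n}.$$

For $j\in B^*$, (10) and (17) give $u_j\ge E^{-4n}$, and hence $u_j>u_{\bar j}$. The returned set is $B^*$, and its basic solution solves (LCP).

Thus every trial with a valid guess succeeds, and the last guess is at most $(60n^4\chi^2)^2$. The values of $\log\Gamma$ double from one trial to the next, so by (6) their sum is $O(\log(n+\chi^*))$. Summing over the trials proves both bounds. ∎

## 5. Conclusions and further research

For feasible $P_*(\kappa)$-LCPs with known $\kappa$, the search directions of [6] lead to an exact solution in a number of iterations that depends only on the matrix and grows as $\sqrt{1+\kappa}$. The adapted norm permits an update parameter of order $((1+\kappa)n)^{-1/2}$. The compression limits the number of runs for a valid guess to $25n$.

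The results are stated in the real-number model. We have not bounded the bit sizes of intermediate numbers, optimized the constants or carried out numerical tests. The complete algorithm also does not detect infeasibility. It would be interesting to produce a certificate of infeasibility within the same bound, and to replace $\kappa$ by the optimized handicap of [9] without raising the power of $n$.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L.A. Végh. Interior point methods are not worse than Simplex. arXiv:2206.08810.

[2] R.W. Cottle, J.-S. Pang, and R.E. Stone. *The Linear Complementarity Problem.* Academic Press, 1992.

[3] R.W. Cottle, J.-S. Pang, and V. Venkateswaran. Sufficient matrices and the linear complementarity problem. *Linear Algebra Appl.*, 114:231–249, 1989.

[4] D. Dadush, S. Huiberts, B. Natura, and L.A. Végh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. STOC 2020; arXiv:1912.06252.

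[5] D. Dadush, B. Natura, and L.A. Végh. Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. FOCS 2020; arXiv:2009.04942.

[6] Zs. Darvay, T. Illés, and P.R. Rigó. Predictor-corrector interior-point algorithm for sufficient linear complementarity problems based on a new type of algebraic equivalent transformation technique. CEWP 03/2020, Corvinus University of Budapest, 2020.

[7] Zs. Darvay and P.-R. Takács. New method for determining search directions for interior-point algorithms in linear optimization. *Optim. Lett.*, 12(5):1099–1116, 2018.

[8] E. de Klerk and M. E.-Nagy. On the complexity of computing the handicap of a sufficient matrix. *Math. Program.*, 129:383–402, 2011.

[9] M. E.-Nagy and L.A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

[10] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

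[11] F. Granot and J. Skorin-Kapov. Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. *Math. Program.*, 46:225–236, 1990.

[12] R.A. Horn and C.R. Johnson. *Topics in Matrix Analysis.* Cambridge University Press, 1991.

[13] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Lecture Notes in Computer Science 538, Springer, 1991.

[14] H. Ma, L.A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[15] J. Miao. A quadratically convergent $O((\kappa+1)\sqrt nL)$-iteration algorithm for the $P_*(\kappa)$-matrix linear complementarity problem. *Math. Program.*, 69:355–368, 1995.

[16] R.T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pages 104–127. University of North Carolina Press, 1969.

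[17] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.*, 34:250–256, 1986.

[18] H. Väliaho. $P_*$-matrices are just sufficient. *Linear Algebra Appl.*, 239:103–108, 1996.

[19] S.A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74:79–120, 1996.

[20] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
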